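\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\brak}[1]{\langle\![#1]\!\rangle}
\newcommand{\pbrak}[1]{\brak{#1}^{\circ}}
\newcommand{\tset}[1]{[\![#1]\!]}
\newcommand{\X}{\mathsf{X}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\gass}{\triangleright}
\newcommand{\sat}{\Vdash}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\Loy}{\mathsf{Loy}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\hull}{\mathsf{hull}}
\newcommand{\pend}{\mathsf{pend}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\now}{\mathsf{now}}
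\newcommand{\step}{\mathsf{step}}
\newcommand{\fail}{\mathsf{fail}}
\newcommand{\bad}{\mathsf{bad}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\Pre}{\mathsf{Pre}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Asg}{\mathsf{Asg}}
\newcommand{\lng}{\mathrm{lt}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\fac}{\mathcal{F}}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\down}{{\downarrow}}
\newcommand{\cga}{\ensuremath{\mathsf{TLCGA}}}
\newcommand{\cgap}{\ensuremath{\mathsf{TLCGA}^{+}}}
\newcommand{\Axplay}{\mathsf{Ax}_{\mathsf{play}}}
\newcommand{\Axpath}{\mathsf{Ax}_{\mathsf{path}}}

\title{Coalitional goal assignments with conjunctive goals:\\
completeness and exact complexity\\ for play-based and path-based strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic \cga{} of Enqvist and Goranko expresses that a single strategy profile lets every coalition enforce its own temporal goal. Its extension \cgap{} allows conjunctions of goals. Both logics have a \emph{play-based} semantics, where strategies see past actions, and a \emph{path-based} semantics, where they see only past states. Enqvist and Goranko treated the axiomatization of play-based \cga{} and gave a triple exponential bound for play-based satisfiability with a fixed set of agents.

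We give sound and weakly complete axiomatic systems for \cgap{} under each of the two semantics, for every finite non-empty set of agents. The path-based system has one rule with a freshness condition on atomic propositions. We also prove that, under each semantics, \cga{} and \cgap{} have the exponential model property and ExpTime-complete satisfiability problems, even when the set of agents is part of the input.
\end{abstract}

\section{Introduction}

Coalition Logic \cite{Pauly} and the alternating-time temporal logic $\mathsf{ATL}$ \cite{AHK} describe what one coalition can enforce against all other agents. In many interactions an agent belongs to several coalitions and has to serve all of them with the same strategy. The temporal logic of coalitional goal assignments \cga{}, due to Enqvist and Goranko \cite{EG}, is designed for this situation. Its formula $\brak{C_1\gass\theta_1,\dots,C_k\gass\theta_k}$ asks for one strategy profile in which the part played by $C_i$ enforces $\theta_i$, for every $i$. In \cga{} a coalition has one nexttime, until or always goal. In \cgap{} it may have any number of them, which is needed in \cite{EG} to express equilibria and the core.

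The main result of \cite{EG} is a completeness theorem for \cga{} with play-based strategies. It comes with the finite model property and, for a fixed set of agents, a 3ExpTime bound on satisfiability for \cga{} and \cgap{}. Among the problems left open there are the axiomatization of \cgap{}, axiomatization for the path-based semantics, and the exact complexity of satisfiability.

There are two obstacles. First, the fixpoint characterization used in \cite{EG} fails for path-based strategies, because a state need not reveal who has deviated. Second, unfolding a goal assignment produces exponentially many sub-assignments, and hence doubly exponentially many atoms. We overcome the first by unfolding a goal assignment along downward closed \emph{families} of coalitions, and by expressing this unfolding in inference rules. For the second, we show that a state of a suitably built model needs to record only quadratically many sub-assignments.

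\paragraph{Main contributions.}
The following hold for each of the two semantics, with pure memory-based strategies and any finite non-empty set of agents.
\begin{itemize}
\item \cgap{} has a sound and weakly complete axiomatic system in its own language, with finitary rules (Theorem~\ref{thm:complete}). The induction rule for the path-based semantics uses fresh atomic propositions. Derivations of \cga{} formulae may pass through \cgap{}.
\item Every satisfiable \cgap{} formula has a model with $2^{O(m^3)}$ states and actions, where $m$ is the length of the formula plus the number of agents (Theorem~\ref{thm:fmp}).
\item Satisfiability for \cga{} and for \cgap{} is ExpTime-complete, both for each fixed set of agents and when that set is part of the input (Theorem~\ref{thm:exp}).
\item As a by-product, model checking \cgap{} on explicitly given finite models is PSpace-complete (Theorem~\ref{thm:mc}). The upper bound in \cite{EG} is 2ExpTime.
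\end{itemize}
We also show that the axiom (Merge), as printed in the arXiv version of \cite{EG}, is too weak: with three or more agents the printed system misses a nexttime validity (Proposition~\ref{prop:merge}). Our proofs do not use the completeness or decidability results of \cite{EG}.

\paragraph{Related work and results.}
The closest work is \cite{EG}, together with its nexttime precursor \cite{GE}. Our general axioms are adapted from there. So is the use of game forms in which agents cast votes and settle the outcome by a modular sum, a device also found in the completeness proof for $\mathsf{ATL}$ \cite{GD}.

Satisfiability for $\mathsf{ATL}$ is ExpTime-complete when the agents are part of the input \cite{WLWW}, so goal assignments come at no cost in complexity class. Arbitrary Boolean combinations of goals make satisfiability 2ExpTime-hard already for $\mathsf{CTL}^+$ \cite{JL}. The tableau for $\mathsf{ATL}^+$ in \cite{CDG} runs in exponential time if the nesting of Boolean connectives in goals is bounded. Path-based \cgap{} translates into Strategy Logic \cite{EG}. This settles its flat fragment by \cite{ABM}, but Strategy Logic as a whole is not recursively axiomatizable \cite{Psh}.

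Hausmann and Schr\"oder \cite{HS} give a generic exponential-time algorithm for coalgebraic $\mu$-calculi. Combined with the translation in \cite{EG}, it offers a route to ExpTime for play-based \cga{} with a fixed set of agents, where a goal assignment has boundedly many sub-assignments. With conjunctive goals or unboundedly many agents that translation is exponential, and for the path-based semantics it does not preserve truth. As in \cite{HS}, our algorithm computes a nested fixpoint over exponentially many nodes without enumerating their one-step models.

Several other ideas have known origins. Our loyal families are a coalitional counterpart of the suspect sets of \cite{BBMU}. Applying an induction rule to a disjunction of atoms goes back to \cite{KP,EH} and is also done in \cite{EG}. Rules with fresh propositions occur in \cite{Gabbay,Reynolds}. The chains in Lemma~\ref{lem:thin} are akin to latest appearance records \cite{GH}.

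\paragraph{Structure of the paper.}
Sections~\ref{sec:prelim} and~\ref{sec:logic} present the models and the logic, and Section~\ref{sec:fix} gives fixpoint characterizations for both semantics. Section~\ref{sec:ax} introduces the axiomatic systems, and Section~\ref{sec:complete} proves them complete. Section~\ref{sec:fmp} extracts the bounds on model size and complexity from that proof. Section~\ref{sec:concl} lists some remaining questions.

\section{Preliminaries and background}\label{sec:prelim}

\subsection{Concurrent game models, plays, strategies}

Let $\Agt$ be a finite non-empty set of \textbf{agents}, whose subsets are \textbf{coalitions}. We assume a countably infinite supply of atomic propositions. A \textbf{concurrent game model} consists of a non-empty set of states, a valuation, a non-empty set of available actions for each agent at each state, and an outcome function. An \textbf{action profile} $\xi$ at a state $s$ chooses an available action for each agent, and its outcome is a state $\out(s,\xi)$. For a coalition $C$ put
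\[\Out[s,\zeta|_C]=\{\out(s,\xi)\mid \xi|_C=\zeta|_C\}.\]
A \textbf{play} from $s_0$ is a sequence $s_0\xi_0s_1\xi_1\dots$ with $s_{k+1}=\out(s_k,\xi_k)$, either infinite or ending in a state.

To treat the two semantics together, we define the \textbf{observation} of a step by
\[\obs(s,\xi)=\begin{cases}\xi&\text{in the play-based semantics,}\\ \out(s,\xi)&\text{in the path-based semantics.}\end{cases}\]
\emph{We fix one of the two semantics. Unless a distinction is made, all that follows applies to either choice.}

A \textbf{strategy} from $s$ for an agent assigns an available action to every finite play from $s$, depending only on its sequence of observations. A \textbf{strategy profile} $\Sigma$ consists of a strategy for each agent, and $\Sigma(s)$ is its \textbf{first move}. Its \textbf{residual} $\Sigma^\xi$ is the strategy profile from $\out(s,\xi)$ given by $\Sigma^\xi(\pi)=\Sigma(s\xi\pi)$. It depends on $\xi$ only through $\obs(s,\xi)$. A coalition $C$ \textbf{follows} $\Sigma$ on a play if $\xi_k|_C=\Sigma(s_0\xi_0\dots s_k)|_C$ at every step $k$.

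\subsection{Loyal coalitions and admissible families}

Suppose that $\zeta$ is prescribed at $s$ and $\xi$ is played. A coalition is \textbf{loyal} at this step if the observation is compatible with its having obeyed. The loyal coalitions form the family
\[\Loy(s,\zeta,\xi)=\{C\mid \xi'|_C=\zeta|_C\text{ and }\obs(s,\xi')=\obs(s,\xi)\text{ for some }\xi'\}.\]
A coalition that follows $\Sigma$ is loyal at every step, relative to the prescriptions of $\Sigma$. There is a converse up to observations.

\begin{lemma}\label{lem:loyal}
Suppose that $C$ is loyal, relative to $\Sigma$, at every step of a finite or infinite play $\pi$. Then the state sequence of $\pi$ is, or extends to, the state sequence of an infinite play on which $C$ follows $\Sigma$.
\end{lemma}
\begin{proof}
Replace each action profile in $\pi$ by one that has the same observation and agrees on $C$ with the prescribed one. This changes neither the states nor the prescriptions. If $\pi$ is finite, continue according to $\Sigma$.
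\end{proof}

Write $\down C$ for the family of all subsets of $C$.

\begin{definition}
In the play-based semantics, the \textbf{admissible} families are those of the form $\down C$. In the path-based semantics, they are all non-empty families of coalitions closed under subsets.
\end{definition}

Every family $\Loy(s,\zeta,\xi)$ is admissible. Intersections of admissible families are admissible. Each admissible family contains the empty coalition, and the only one containing $\Agt$ is $\down\Agt$.

\section{The logics \cga{} and \cgap{}}\label{sec:logic}

\subsection{Syntax and semantics}

State formulae $\varphi$ and path formulae $\theta$ of \cgap{} are given by
\[\varphi::=p\mid\top\mid\neg\varphi\mid\varphi\wedge\varphi\mid\brak{\gamma},
\qquad \theta::=\X\varphi\mid\varphi\U\varphi\mid\G\varphi.\]
Here $\gamma$ is a \textbf{goal assignment}, that is, a finite set of \textbf{goals} $C\gass\theta$ with $C\subseteq\Agt$. A conjunction assigned to $C$ in \cite{EG} is thus written as several goals of $C$. The logic \cga{} is the fragment in which a goal assignment has at most one goal for each coalition. Commas inside $\brak{\cdot}$ denote union.

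Path formulae are evaluated on the state sequences of infinite plays as in $\mathsf{LTL}$. A strategy profile $\Sigma$ \textbf{witnesses} $\gamma$ at $s$ if, for each $C\gass\theta$ in $\gamma$, the formula $\theta$ holds on every infinite play from $s$ on which $C$ follows $\Sigma$. We put $s\sat\brak\gamma$ if $\gamma$ has a witness at $s$. The other clauses are classical, and $\tset\varphi$ is the set of states satisfying $\varphi$.

\subsection{Operations on goal assignments}

The \textbf{support} $\supp(\gamma)$ is the set of coalitions that have a goal in $\gamma$. For a family $\fac$, let $\gamma\res\fac$ consist of the goals in $\gamma$ whose coalition belongs to $\fac$. For a coalition $C$, put $\gamma|_C=\gamma\res\down C$. In particular, $\gamma|_\emptyset$ consists of the goals of the empty coalition.

Let $\hull(\gamma)$ be the least admissible family that includes $\supp(\gamma)$. We call $\gamma$ \textbf{wide} if $\Agt\in\hull(\gamma)$.

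Let $\gamma^{\lng}$ consist of the until and always goals of $\gamma$. If $\gamma=\gamma^{\lng}$, then $\gamma$ is \textbf{long-term}. A long-term assignment is of \textbf{type $\mathsf U$} if it has an until goal, and of \textbf{type $\G$} otherwise. Finally, put
\begin{align*}
\pend(\gamma)&=\bigwedge_{C\gass\G\chi\,\in\,\gamma}\chi\ \wedge\bigwedge_{C\gass\alpha\U\beta\,\in\,\gamma}(\alpha\wedge\neg\beta),
&\pbrak\gamma&=\pend(\gamma)\wedge\brak\gamma,\\
\nxt(\gamma)&=\bigwedge_{C\gass\X\varphi\,\in\,\gamma}\varphi\ \wedge\ \brak{\gamma^{\lng}}.
\end{align*}
The formula $\pend(\gamma)$ says that the current state neither finishes nor violates a long-term goal. The formula $\nxt(\gamma)$ says what then remains to be done at the next state. For long-term $\gamma$ it is just $\brak\gamma$.

\section{Fixpoint characterizations for both semantics}\label{sec:fix}

\begin{proposition}[Unfolding]\label{prop:unfold}
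Let $s\sat\pend(\gamma)$ and let $\zeta$ be an action profile at $s$. For each action profile $\xi$ at $s$, put $t_\xi=\out(s,\xi)$ and $\gamma_\xi=\gamma\res\Loy(s,\zeta,\xi)$.
\begin{enumerate}
\item[(a)] If $\Sigma$ witnesses $\gamma$ at $s$ and has first move $\zeta$, then for every $\xi$ we have $t_\xi\sat\nxt(\gamma_\xi)$, and $\Sigma^\xi$ witnesses $\gamma_\xi^{\lng}$ at $t_\xi$.
\item[(b)] If $t_\xi\sat\nxt(\gamma_\xi)$ for every $\xi$, then $\gamma$ has a witness at $s$ with first move $\zeta$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $C\gass\theta\in\gamma_\xi$. Choose $\xi'$ with the same observation as $\xi$ and with $\xi'|_C=\zeta|_C$. If $C$ follows $\Sigma^\xi=\Sigma^{\xi'}$ on an infinite play $\pi$ from $t_\xi$, then $C$ follows $\Sigma$ on $s\xi'\pi$, so $\theta$ holds on $s\xi'\pi$. For $\theta=\X\varphi$ this gives $t_\xi\sat\varphi$. For an until or always formula it gives that $\theta$ holds on $\pi$, since $s\sat\pend(\gamma)$.

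(b) Both $t_\xi$ and $\gamma_\xi$ are determined by $\obs(s,\xi)$. So there is a strategy profile that first plays $\zeta$ and, after observing $\obs(s,\xi)$, continues with a witness of $\gamma_\xi^{\lng}$ at $t_\xi$. Let $C\gass\theta\in\gamma$, and suppose that $C$ follows this profile on $s\xi\pi$. Then $C\gass\theta\in\gamma_\xi$. If $\theta=\X\varphi$, then $t_\xi\sat\varphi$. Otherwise $\theta$ holds on $\pi$, and hence on $s\xi\pi$ because $s\sat\pend(\gamma)$.
\end{proof}

Let $\gamma$ be long-term and let $Z$ be a set of states. In the notation above, call $\zeta$ \textbf{$Z$-safe} at $s$ if, for every $\xi$, we have $t_\xi\in Z$ when $\gamma_\xi=\gamma$, and $t_\xi\sat\brak{\gamma_\xi}$ when $\gamma_\xi\neq\gamma$. Define the monotone operator
\[T_\gamma(Z)=\tset{\brak\gamma\wedge\neg\pend(\gamma)}\ \cup\ \{s\in\tset{\pend(\gamma)}\mid\text{some $\zeta$ is $Z$-safe at $s$}\}.\]

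\begin{proposition}[Fixpoint characterization]\label{prop:fix}
The set $\tset{\brak\gamma}$ is the least fixpoint of $T_\gamma$ if $\gamma$ is of type $\mathsf U$, and the greatest fixpoint if $\gamma$ is of type $\G$.
\end{proposition}
\begin{proof}
It is a fixpoint by Proposition~\ref{prop:unfold}.

\textbf{Type $\mathsf U$.} Let $T_\gamma(Z)\subseteq Z$, and suppose that $\Sigma$ witnesses $\gamma$ at some $s\notin Z$. Then $s\sat\pend(\gamma)$, and the first move of $\Sigma$ is not $Z$-safe. By Proposition~\ref{prop:unfold}(a), there is a $\xi$ such that $\gamma_\xi=\gamma$, $t_\xi\notin Z$, and $\Sigma^\xi$ witnesses $\gamma$ at $t_\xi$. Repeating this gives an infinite play on which $\pend(\gamma)$ always holds and every coalition in $\supp(\gamma)$ is always loyal. The until goals of $\gamma$ fail on this play. By Lemma~\ref{lem:loyal}, $\Sigma$ is not a witness, a contradiction.

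\textbf{Type $\G$.} Here $\tset{\brak\gamma\wedge\neg\pend(\gamma)}$ is empty. Let $Z\subseteq T_\gamma(Z)$, and fix a $Z$-safe action profile at each state of $Z$. Starting in $Z$, prescribe these profiles as long as each step $\xi$ has $\gamma_\xi=\gamma$. At the first step with $\gamma_\xi\ne\gamma$, switch to a witness of $\gamma_\xi$ at $t_\xi$. These prescriptions depend only on observations. Let $C\gass\G\chi\in\gamma$, and suppose that $C$ follows them. Before a switch the play stays in $Z$, where $\chi$ holds. At a switch $C$ is loyal, so its goal belongs to $\gamma_\xi$ and is enforced from $t_\xi$ on. Thus $Z\subseteq\tset{\brak\gamma}$.
\end{proof}

\section{Axiomatization of \cgap{}}\label{sec:ax}

\subsection{The axiomatic systems}

The systems $\Axplay$ and $\Axpath$ extend classical propositional logic, with Modus Ponens, by the schemes and rules below. They differ only in the meaning of ``admissible'' and in the definition of $\gamma^\varphi$.

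\subsubsection*{I. Axiom schemes}
\begin{description}
\item[(Triv)] $\brak{\emptyset}$, where $\emptyset$ is the empty goal assignment.
\item[(Safe)] $\neg\brak{\Agt\gass\X\bot}$.
\item[(Weak)] $\brak{\gamma,\delta}\to\brak\gamma$.
\item[(Union)] $\brak\gamma\wedge\brak\delta\to\brak{\gamma,\delta}$, if $\bigcup\supp(\gamma)$ and $\bigcup\supp(\delta)$ are disjoint.
\item[(Case)] $\brak\gamma\to\brak{\gamma,\,C\gass\X\neg\psi}\vee\brak{\gamma|_C,\,\Agt\gass\X\psi}$.
\item[(Now)] $\brak{C\gass\G\chi}\to\chi$ \ and \ $\brak{C\gass\alpha\U\beta}\to\alpha\vee\beta$.
\item[(Done)] $\beta\wedge\brak\gamma\to\brak{\gamma,\,C\gass\alpha\U\beta}$.
\end{description}

\subsubsection*{II. The one-step rule}
\[\textbf{(Step)}\quad
\frac{\nxt(\eta\res\fac)\to\nxt(\delta\res\fac)\quad\text{for each admissible }\fac}
{\pbrak\eta\wedge\pend(\delta)\to\brak\delta}\]

\subsubsection*{III. Rules for long-term goal assignments}

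For $\gamma$ of type $\mathsf U$ and a formula $\varphi$, put
\[\gamma^\varphi=\begin{cases}
\gamma\cup\{\bigcup\supp(\gamma)\gass\X\varphi\}&\text{in }\Axplay,\\[3pt]
\gamma\cup\{C\gass\X p_C\mid C\in\supp(\gamma)\}\cup\{\emptyset\gass\X((\bigwedge_{C\in\supp(\gamma)}p_C)\to\varphi)\}&\text{in }\Axpath.
\end{cases}\]
Here the $p_C$ are distinct atomic propositions that occur in neither $\gamma$ nor $\varphi$. In both cases
\begin{equation}\label{eq:ext}
\hull(\gamma^\varphi)=\hull(\gamma),\qquad \pend(\gamma^\varphi)=\pend(\gamma),\qquad \nxt(\gamma^\varphi)\to\varphi\text{ is a tautology.}
\end{equation}
The induction rule is
\[\textbf{(Ind)}\quad
\frac{\brak\gamma\wedge\neg\pend(\gamma)\to\varphi\qquad\brak{\gamma^\varphi}\to\varphi}{\brak\gamma\to\varphi}\]

For $\delta$ of type $\G$, let $\delta[\fac,\varphi]$ be $\varphi$ if $\delta\res\fac=\delta$, and $\brak{\delta\res\fac}$ otherwise. For any goal assignments $\eta_1,\dots,\eta_k$, with $k\geq0$, the coinduction rule is
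\[\textbf{(CoInd)}\quad
\frac{\begin{array}{c}\varphi\to\pend(\delta)\wedge\bigvee_{i=1}^k\pbrak{\eta_i}\\[2pt]
\nxt(\eta_i\res\fac)\to\delta[\fac,\varphi]\quad\text{for each $i$ and each admissible }\fac\end{array}}
{\varphi\to\brak\delta}\]

Each rule instance has finitely many premises. Derivability $\vdash$ and consistency refer to the system for the chosen semantics. We say that $\eta$ \textbf{sustains} $(\delta,\varphi)$ if $\vdash\nxt(\eta\res\fac)\to\delta[\fac,\varphi]$ for all admissible $\fac$. By (Weak), $\gamma\subseteq\eta$ implies $\vdash\nxt(\eta)\to\nxt(\gamma)$. We use this without comment.

\begin{proposition}[Soundness]\label{prop:sound}
Every derivable formula is valid.
\end{proposition}
\begin{proof}
The schemes (Triv), (Safe), (Weak), (Now) and (Done) are immediate. For (Union), let the agents in $\bigcup\supp(\gamma)$ use a witness of $\gamma$, and let the others use a witness of $\delta$.

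For (Case), let $\Sigma$ witness $\gamma$ at $s$ with first move $\zeta$. If $\psi$ is false throughout $\Out[s,\zeta|_C]$, then $\Sigma$ witnesses the first disjunct. Otherwise, change the first move to some $\xi$ with $\xi|_C=\zeta|_C$ and $\out(s,\xi)\sat\psi$. The strategies of the members of $C$ are unchanged, so the result witnesses the second disjunct.

The rule (Step) preserves validity by Proposition~\ref{prop:unfold}, because loyal families are admissible. If the premises of (CoInd) are valid, then Proposition~\ref{prop:unfold}(a), applied to the $\eta_i$, gives $\tset\varphi\subseteq T_\delta(\tset\varphi)$. The conclusion follows by Proposition~\ref{prop:fix}.

Finally, let the premises of (Ind) be valid. In any model put $Z=\tset{\varphi\wedge\brak\gamma}$. By Proposition~\ref{prop:fix} it suffices to show $T_\gamma(Z)\subseteq Z$. Let $s\in T_\gamma(Z)$. Then $s\sat\brak\gamma$ by monotonicity. If $\pend(\gamma)$ fails at $s$, the first premise gives $s\sat\varphi$. Otherwise some $\zeta$ is $Z$-safe at $s$, and Proposition~\ref{prop:unfold}(b) gives a witness $\Sigma$ of $\gamma$ with first move $\zeta$.

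In the play-based case, every $\xi$ that agrees with $\zeta$ on $\bigcup\supp(\gamma)$ has $\gamma_\xi=\gamma$ and therefore leads into $Z$. So $\Sigma$ witnesses $\gamma^\varphi$, and the second premise gives $s\sat\varphi$.

In the path-based case, reinterpret each $p_C$ as $\Out[s,\zeta|_C]$. This affects neither $\varphi$ nor the goals of $\gamma$. If $t_\xi$ satisfies all the $p_C$, then $\gamma_\xi=\gamma$, so $t_\xi\in Z$. Hence $\Sigma$ witnesses $\gamma^\varphi$ in the modified model. The second premise gives $s\sat\varphi$ there, and thus also in the original model.
\end{proof}

\subsection{Comparing the systems}

\begin{example}
We use the model of \cite[Example 1]{EG}, with agents $1,2,3$. At $s$, agents $2$ and $3$ have two actions each. If both take their first action, the game enters a sink satisfying $p$ and $q$. Otherwise it enters $s'$, where agent $1$ chooses between a sink satisfying only $p$ and a sink satisfying only $q$. Both $s$ and $s'$ satisfy $p$ and $q$. Put
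\[\delta=\{\{1,2\}\gass\G p,\ \{1,3\}\gass\G q\},\qquad
\eta=\{C\gass\X\brak{\delta|_C}\mid C\subseteq\Agt\}.\]
The premises of (Step) for the families $\down C$ are tautologies, so $\Axplay$ derives $\brak\eta\wedge p\wedge q\to\brak\delta$. In the path-based semantics this formula is false at $s$, since at $s'$ agent $1$ cannot tell which goal is still required. Accordingly, $\Axpath$ also demands a premise for $\down\{1,2\}\cup\down\{1,3\}$, and that premise is false at $s'$.
\end{example}

The axiom (Merge) of \cite{EG} combines only assignments that have a single goal each. The completeness proof there uses a stronger scheme (Merge$'$), which is claimed to be derivable. The formula below is an instance of our (Union) and also follows from (Merge$'$). So some such scheme has to be postulated.

\begin{proposition}\label{prop:merge}
Let $a,b,c$ be distinct agents. The system $\mathsf{Ax}_{\cga}$, as printed in the arXiv version of \cite{EG}, does not derive the valid formula
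\[\brak{\{a\}\gass\X p,\{a,b\}\gass\X q}\wedge\brak{\{c\}\gass\X r}\to
\brak{\{a\}\gass\X p,\{a,b\}\gass\X q,\{c\}\gass\X r}.\]
\end{proposition}
The proof is in the appendix. This proposition is not used in what follows.

\section{Completeness of \cgap{}}\label{sec:complete}

Fix a formula $\varphi_0$, and let $m$ be its length plus $|\Agt|$. Let $\Sub$ be the set of its state subformulae. Let $\Asg$ consist of the empty assignment and all subsets of assignments $\gamma$ with $\brak\gamma\in\Sub$. At most $m$ goals occur in $\varphi_0$, so $|\Asg|\le2^m$. Put $K=m(m+3)$.

We describe states by \emph{nodes}, which list at most $K$ assignments to be witnessed and at most $K$ to be refuted. We first single out the \emph{surviving} nodes by a finite computation and build a model on them. We then show that, if $\varphi_0$ is consistent, some node containing it survives.

\subsection{Nodes, edges and fans}

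A \textbf{type} is a set $H\subseteq\Sub$ that respects the truth tables of $\top$, $\neg$ and $\wedge$ on $\Sub$. For $\gamma\in\Asg$ we define two values in $\Asg\cup\{\fail\}$.
\begin{itemize}
\item $\now(\gamma,H)$ is $\fail$ if $\gamma$ has a goal $C\gass\G\chi$ with $\chi\notin H$, or a goal $C\gass\alpha\U\beta$ with $\alpha,\beta\notin H$. Otherwise it is $\gamma$ without its goals $C\gass\alpha\U\beta$ such that $\beta\in H$.
\item $\step(\gamma,H)$ is $\fail$ if $\gamma$ has a goal $C\gass\X\varphi$ with $\varphi\notin H$. Otherwise it is $\now(\gamma^{\lng},H)$.
\end{itemize}
The obligations created by $H$ are
\[P_H=\{\now(\gamma,H)\mid\brak\gamma\in H\},\qquad
N_H=\{\now(\delta,H)\mid\brak\delta\in\Sub\setminus H\}\setminus\{\fail\}.\]
We arrange the long-term members of $\Asg$ in a fixed cyclic order.

\begin{definition}
A \textbf{node} is a tuple $x=(H,P,N,e)$, where $H$ is a type, $P_H\subseteq P\subseteq\Asg$, $N_H\subseteq N\subseteq\Asg$, $|P|,|N|\le K$, and $e\in\Asg$ is long-term. We call $e$ the \textbf{focus} of $x$.
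\end{definition}

\begin{definition}\label{def:edge}
Let $x=(H,P,N,e)$ be a node. Consider a tuple $\tau=(x,f,g,H')$ in which $H'$ is a type, $f$ maps each $\gamma\in P$ to a subset of $\gamma$, and $g$ is a partial map on $N$ with $g(\delta)\subseteq\delta$.

The tuple \textbf{postpones} a long-term assignment $d$ if
\begin{itemize}
\item $d$ is of type $\mathsf U$, $d\in P$ and $\step(f(d),H')=d$, or
\item $d$ is of type $\G$, $d\in\dom g$ and $\step(g(d),H')=d$.
\end{itemize}
It \textbf{stalls} if it postpones $e$. Its \textbf{target} is $(H',P',N',e')$, where
\begin{align*}
P'&=P_{H'}\cup\{\step(f(\gamma),H')\mid\gamma\in P\},\\
N'&=\big(N_{H'}\cup\{\step(g(\delta),H')\mid\delta\in\dom g\}\big)\setminus\{\fail\}.
\end{align*}
Here $e'=e$ if $\tau$ stalls, and $e'$ is the cyclic successor of $e$ otherwise. We call $\tau$ an \textbf{edge from $x$} if its target is a node; in particular, this requires $\fail\notin P'$. We write $f_\tau$ and $g_\tau$ for its maps.
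\end{definition}

Thus $f(\gamma)$ is the part of $\gamma$ that is still to be enforced along the edge. If $g(\delta)$ is defined, the edge is used to refute that part of $\delta$.

A \textbf{vote} at $x$ is a partial map $v$ from $\Agt$ to $P$. Its restriction to $C$ is $v|_C$.

\begin{definition}
A \textbf{fan} at $x$ assigns to each vote $v$ a non-empty set $O(v)$ of edges from $x$, such that the following hold for all $v$ and all $\tau\in O(v)$.
\begin{description}
\item[(F1)] $\gamma|_{v^{-1}(\gamma)}\subseteq f_\tau(\gamma)$ for every $\gamma\in P$.
\item[(F2)] For every $\delta\in N\setminus\dom g_\tau$ there is an edge $\tau'$ such that $g_{\tau'}(\delta)$ is defined and not wide, and $\tau'\in O(v|_C)$ for all $C\in\hull(g_{\tau'}(\delta))$.
\end{description}
For sets of nodes $Y$ and $Y'$, let $\Pre(Y,Y')$ be the set of nodes having a fan whose stalling edges have targets in $Y'$ and whose other edges have targets in $Y$. The \textbf{surviving} nodes are the members of
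\[W=\nu Y.\,\mu Y'.\,\Pre(Y,Y').\]
\end{definition}

\subsection{The model on the surviving nodes}\label{sec:model}

Assume that $W\neq\emptyset$. The set $W$ is the union of the stages $Y'_0=\emptyset$ and $Y'_{i+1}=\Pre(W,Y'_i)$. For each $x\in W$, fix a fan $O_x$ that puts $x$ into the first stage containing it. The edges of these fans are the \textbf{selected} edges. Their targets lie in $W$.

\begin{lemma}\label{lem:fair}
On an infinite path of selected edges, no long-term assignment is postponed by all but finitely many edges.
\end{lemma}
\begin{proof}
A stalling edge leads to an earlier stage, so infinitely many edges on the path do not stall. Hence the focus runs through the cyclic order infinitely often. Each time it advances from $d$, the edge taken does not postpone $d$.
\end{proof}

We define a model $\mathcal M$ whose states are the surviving nodes and the selected edges. The \textbf{node of} a state is the state itself in the first case, and its target in the second. Let $L$ be the total number of edges. For each $x\in W$ and each vote $v$ at $x$, fix a surjection $h_{x,v}:\mathbb Z_L\to O_x(v)$.

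At a state with node $x=(H,P,N,e)$, the true atomic propositions are those in $H$. Each agent has the actions $(u,j)$ with $u\in P\cup\{*\}$ and $j\in\mathbb Z_L$. An action profile $(u_a,j_a)_{a\in\Agt}$ has the vote $v$ given by $v(a)=u_a$ whenever $u_a\ne*$. Its outcome is $h_{x,v}(\sum_a j_a)$.

If $\zeta$ has vote $v$ at a state $s$ with node $x$, then
\begin{equation}\label{eq:deviate}
O_x(v|_C)\subseteq\Out[s,\zeta|_C]\qquad\text{for every }C\ne\Agt.
\end{equation}
Indeed, the agents outside $C$ can all choose $*$, and one of them can set the sum to any value.

\begin{proposition}[Truth lemma]\label{prop:truth}
Let $s$ be a state of $\mathcal M$ whose node has type $H$. For every $\varphi\in\Sub$, we have $s\sat\varphi$ if and only if $\varphi\in H$.
\end{proposition}
\begin{proof}
We use induction on $\varphi$. Only goal assignment formulae need an argument. On a play with states $s=s_0,s_1,\dots$, write $(H_k,P_k,N_k,e_k)$ for the node $x_k$ of $s_k$. The state $s_{k+1}$ is a selected edge from $x_k$, and we write $f_k$ and $g_k$ for its maps.

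\medskip\noindent\textbf{Case $\brak\gamma\in H$.}
Put $\gamma_0=\now(\gamma,H_0)$ and $\gamma_{k+1}=\step(f_k(\gamma_k),H_{k+1})$. On every play we have $\gamma_k\in P_k$, so none of these values is $\fail$. Let $\Sigma$ prescribe $(\gamma_k,0)$ to every agent after $k$ steps. This depends only on the states visited, so $\Sigma$ is a strategy profile in both semantics.

Let $C\gass\theta\in\gamma$, and let $C$ follow $\Sigma$ on an infinite play. By (F1), whenever this goal belongs to $\gamma_k$, it belongs to $f_k(\gamma_k)$. So if $\theta=\X\psi$, then $\psi\in H_1$, and if $\theta=\G\chi$, then $\chi\in H_k$ for all $k$.

If $\theta=\alpha\U\beta$, then the goal stays in $\gamma_k$, and $\alpha\in H_k$, as long as $\beta\notin H_0,\dots,H_k$. Suppose that this goes on forever. The decreasing sequence $(\gamma_k)$ is then eventually constant, with a value of type $\mathsf U$. Almost all edges postpone that value, contrary to Lemma~\ref{lem:fair}.

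In all three cases the induction hypothesis shows that $\theta$ holds on the play. So $\Sigma$ witnesses $\gamma$.

\medskip\noindent\textbf{Case $\brak\delta\in\Sub\setminus H$.}
Put $\delta_0=\now(\delta,H_0)$. If $\delta_0=\fail$, some goal of $\delta$ is false on every play from $s$, and we are done. Otherwise $\delta_0\in N_0$. Let $\Sigma$ be any strategy profile. We build a play together with assignments $\delta_k\in N_k$.

Suppose that $s_k$ and $\delta_k$ are given. Let $\zeta_k$ be the prescribed action profile, $v$ its vote, and $\tau\in O_{x_k}(v)$ its outcome. If $\delta_k\in\dom g_\tau$, play $\xi_k=\zeta_k$. Every coalition is then loyal.

Otherwise take $\tau'$ from (F2), and let $\fac=\hull(g_{\tau'}(\delta_k))$. As $\Agt\notin\fac$, \eqref{eq:deviate} gives $\tau'\in\Out[s_k,\zeta_k|_C]$ for all $C\in\fac$. In the path-based semantics, play any $\xi_k$ with outcome $\tau'$. In the play-based semantics $\fac=\down C$ for some $C$, and we play a $\xi_k$ with outcome $\tau'$ that agrees with $\zeta_k$ on $C$.

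In every case $g_k(\delta_k)$ is defined and
\begin{equation}\label{eq:loyal}
\supp(g_k(\delta_k))\subseteq\Loy(s_k,\zeta_k,\xi_k).
\end{equation}
Put $\delta_{k+1}=\step(g_k(\delta_k),H_{k+1})$, and stop if this is $\fail$. If it is not, then $\delta_{k+1}\in N_{k+1}$ and $\delta_{k+1}\subseteq g_k(\delta_k)\subseteq\delta_k$.

Suppose that we stop at $\delta_{k+1}$ because of a goal $C\gass\theta\in g_k(\delta_k)$. This goal belongs to $\delta_j$ and to $g_j(\delta_j)$ for all $j\le k$. So $C$ has been loyal throughout, by \eqref{eq:loyal}. The induction hypothesis leaves three possibilities:
\begin{itemize}
\item $\theta=\X\psi$, $k=0$, and $\psi$ is false at $s_1$;
\item $\theta=\G\chi$, and $\chi$ is false at $s_{k+1}$;
\item $\theta=\alpha\U\beta$, $\beta$ is false at $s_0,\dots,s_{k+1}$, and $\alpha$ is false at $s_{k+1}$.
\end{itemize}
In each of them $\theta$ fails on every continuation.

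Suppose that we never stop. Then $(\delta_k)$ is eventually constant, with a long-term value. By Lemma~\ref{lem:fair} this value is not of type $\G$, so it contains a goal $C\gass\alpha\U\beta$. Then $\beta$ is false throughout the play, and $C$ is always loyal.

In both situations Lemma~\ref{lem:loyal} shows that $\Sigma$ does not witness $\delta$.
\end{proof}

\subsection{From consistent formulae to surviving nodes}

\subsubsection{Step 1: keeping the nodes small}

Two kinds of obligation can accumulate along a path: goals of the empty coalition in $P$, and wide assignments in $N$. Along the edges that we shall use, they lose long-term goals only when these are finished. Of two obligations, the older one has seen every event that the younger one has seen. The sets of finished goals therefore form a chain.

\begin{definition}
A node $(H,P,N,e)$ is \textbf{thin} if there is a family $\mathcal E$ of sets of goals occurring in $\varphi_0$, linearly ordered by inclusion, such that:
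\begin{description}
\item[(T1)] for each $\gamma\in P$ there are $\brak\eta\in\Sub$ and $E\in\mathcal E$ with $\gamma^{\lng}|_\emptyset=(\eta^{\lng}|_\emptyset)\setminus E$;
\item[(T2)] for each wide $\delta\in N$ there are $\brak\eta\in\Sub$ and $E\in\mathcal E$ with $\delta^{\lng}=\eta^{\lng}\setminus E$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:thin}
Let $x$ be thin, and let $\tau=(x,f,g,H')$ be a tuple as in Definition~\ref{def:edge}, with $\fail\notin P'$. Suppose that
\begin{enumerate}
\item[(i)] $\gamma|_\emptyset\subseteq f(\gamma)$ for all $\gamma\in P$, with equality for all but at most $|\Agt|$ of them;
\item[(ii)] $g(\delta)$ is wide for all but at most one $\delta\in\dom g$, and $g(\delta)=\delta$ whenever $g(\delta)$ is wide.
\end{enumerate}
Then $\tau$ is an edge and its target is thin.
\end{lemma}
\begin{proof}
Let $\mathcal E$ be a chain for $x$. Let $E'$ be the set of goals $C\gass\alpha\U\beta$ in $\varphi_0$ with $\beta\in H'$. Whenever the values are not $\fail$, we have
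\[\now(\gamma,H')=\gamma\setminus E',\qquad\step(\gamma,H')=\gamma^{\lng}\setminus E'.\]
Consider the chain $\mathcal E'=\{E\cup E'\mid E\in\mathcal E\cup\{\emptyset\}\}$. The members of $P_{H'}$ and $N_{H'}$ satisfy (T1) and (T2) with the set $E'$. By (i) we have $f(\gamma)|_\emptyset=\gamma|_\emptyset$, so (T1) passes from $\gamma$ and $E$ to $\step(f(\gamma),H')$ and $E\cup E'$. If $\step(g(\delta),H')$ is wide, then so is its superset $g(\delta)$. Then $g(\delta)=\delta$ by (ii), and (T2) passes on in the same way.

It remains to bound $P'$ and $N'$. A chain of subsets of a set with at most $m$ elements has at most $m+1$ members. So there are at most $m(m+1)$ pairs $(\eta,E)$ with $\brak\eta\in\Sub$ and $E\in\mathcal E$. If $f(\gamma)=\gamma|_\emptyset$, then $\step(f(\gamma),H')$ is determined by the pair that (T1) gives for $\gamma$. If $g(\delta)$ is wide, then $\step(g(\delta),H')$ is determined by the pair that (T2) gives for $\delta$. Hence
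\[|P'|\le m+|\Agt|+m(m+1)\le K,\qquad |N'|\le m+1+m(m+1)\le K.\qedhere\]
\end{proof}

\subsubsection{Step 2: atoms and ranks}

Let $\Phi=\Sub\cup\{\brak\gamma\mid\gamma\in\Asg\}$. An \textbf{atom} is a consistent conjunction that contains, in a fixed order, each formula of $\Phi$ or its negation. Atoms occur only in the proof, so their large number is harmless.

We write $A\vdash\psi$ for $\vdash A\to\psi$, and identify a set of atoms with its disjunction. The disjunction of all atoms is derivable. An atom \emph{decides} each Boolean combination of members of $\Phi$: it proves either the combination or its negation. This applies to $\pend(\gamma)$ and $\nxt(\gamma)$ for $\gamma\in\Asg$, and to sets of atoms. The type of an atom $A$ is $H_A=\{\psi\in\Sub\mid A\vdash\psi\}$.

\begin{lemma}\label{lem:local}
Let $A$ be an atom, $\gamma\in\Asg$, and $\gamma'=\now(\gamma,H_A)$. If $\gamma'=\fail$, then $A\vdash\neg\brak\gamma$. Otherwise $A\vdash\pend(\gamma')\wedge(\brak\gamma\leftrightarrow\brak{\gamma'})$. The same holds for $\gamma'=\step(\gamma,H_A)$, with $\nxt(\gamma)$ in place of $\brak\gamma$.
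\end{lemma}
\begin{proof}
The first claim follows from (Weak) and (Now). The second follows from the definition of $\now$, (Weak) and (Done). For $\step$, apply these claims to $\gamma^{\lng}$ and use the definition of $\nxt$.
\end{proof}

An atom $A$ \textbf{realizes} $(H,P,N,e)$ if $H=H_A$, $A\vdash\pbrak\gamma$ for all $\gamma\in P$, and $A\vdash\pend(\delta)\wedge\neg\brak\delta$ for all $\delta\in N$. The focus $e$ is \textbf{active} if it is of type $\mathsf U$ and belongs to $P$, or is of type $\G$ and belongs to $N$. Only a node with an active focus can have stalling edges.

For each long-term $e\in\Asg$ we define sets of atoms $Z^e_0\subseteq Z^e_1\subseteq\cdots$.
\begin{itemize}
\item If $e$ is of type $\mathsf U$, then $Z^e_0=\{A\mid A\vdash\brak e\wedge\neg\pend(e)\}$. We obtain $Z^e_{r+1}$ by adding to $Z=Z^e_r$ all atoms consistent with $\brak{e^{Z}}$. In $\Axpath$ we use fixed propositions $p_C$ that do not occur in $\varphi_0$.
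\item If $e$ is of type $\G$, then $Z^e_0=\{A\mid A\vdash\neg\pend(e)\}$. We obtain $Z^e_{r+1}$ by adding to $Z=Z^e_r$ all atoms consistent with the set $\{\neg\pbrak\eta\mid\eta\text{ sustains }(e,\neg Z)\}$. Here $\eta$ ranges over all goal assignments of the language.
\end{itemize}
Let $\rank_e(A)$ be the least $r$ with $A\in Z^e_r$, if there is one.

\begin{lemma}\label{lem:rank}
\begin{enumerate}
\item[(a)] If $e$ is of type $\G$, then $\vdash Z^e_r\to\neg\brak e$ for all $r$.
\item[(b)] If $A$ realizes a node with active focus $e$, then $\rank_e(A)$ is defined and positive.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $r=0$, use (Weak) and (Now). If the claim holds for $r$, then $e$ itself sustains $(e,\neg Z^e_r)$. An atom in $Z^e_{r+1}\setminus Z^e_r$ is therefore consistent with $\neg\pbrak e$. It proves $\pend(e)$, since it is not in $Z^e_0$. So it proves $\neg\brak e$.

(b) There are finitely many atoms, so $Z^e_{r+1}=Z^e_r$ for some $r$. Call this set $Z$.

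Let $e$ be of type $\mathsf U$. Every atom consistent with $\brak e\wedge\neg\pend(e)$ or with $\brak{e^Z}$ belongs to $Z$. So both premises of (Ind) are derivable for $\varphi=Z$, and $\vdash\brak e\to Z$. Since $A\vdash\pbrak e$, we get $A\in Z\setminus Z^e_0$.

Let $e$ be of type $\G$. Every atom outside $Z$ proves $\pend(e)$. As it was not added to $Z$, it also proves a finite disjunction of formulae $\pbrak\eta$ in which each $\eta$ sustains $(e,\neg Z)$. Collecting these finitely many $\eta$ gives the premises of (CoInd) for $\varphi=\neg Z$. Hence $\vdash\neg Z\to\brak e$. Since $A\vdash\pend(e)\wedge\neg\brak e$, we again get $A\in Z\setminus Z^e_0$.
\end{proof}

\subsubsection{Step 3: one-step completeness}

\begin{proposition}[One-step completeness]\label{prop:onestep}
Let $x=(H,P,N,e)$ be a thin node realized by an atom $A$. Then $x$ has a fan in which the target of each edge is thin and is realized by some atom $B$. If the edge stalls, $B$ can be chosen with $\rank_e(B)<\rank_e(A)$.
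\end{proposition}
\begin{proof}
If $e$ is active, let $\rank_e(A)=r+1$ and put $Z=Z^e_r$, using Lemma~\ref{lem:rank}(b). By the definition of rank, there is a maximal consistent set of formulae $\Gamma$ containing $A$ such that:
\begin{itemize}
\item if $e$ is active and of type $\mathsf U$, then $\brak{e^Z}\in\Gamma$;
\item if $e$ is active and of type $\G$, then $\neg\pbrak\eta\in\Gamma$ whenever $\eta$ sustains $(e,\neg Z)$.
\end{itemize}
For $\gamma\in P$, $\delta\in N$ and $\delta'\subseteq\delta$, put
\[\hat\gamma=\begin{cases}e^Z&\text{if $\gamma=e$ is of type $\mathsf U$,}\\\gamma&\text{otherwise,}\end{cases}
\qquad
\bad(\delta,\delta')=\begin{cases}Z&\text{if $\delta'=\delta=e$ is of type $\G$,}\\\neg\nxt(\delta')&\text{otherwise.}\end{cases}\]
Then $\pbrak{\hat\gamma}\in\Gamma$. Every atom decides $\bad(\delta,\delta')$, and $\vdash\bad(\delta,\delta')\to\neg\nxt(\delta')$ by Lemma~\ref{lem:rank}(a).

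\medskip\noindent\textbf{Claim 1.} \emph{Let $\pbrak\eta\in\Gamma$. Then $\nxt(\eta)$ is consistent. Moreover, for each $\delta\in N$ there is an admissible $\fac\subseteq\hull(\delta)$ such that $\nxt(\eta\res\fac)\wedge\bad(\delta,\delta\res\fac)$ is consistent.}

\smallskip
Suppose that $\nxt(\eta)$ is inconsistent, and apply (Step) to $\eta$ and $\{\Agt\gass\X\bot\}$. The premise for $\down\Agt$ holds by assumption, and the other premises hold by (Triv). So $\brak{\Agt\gass\X\bot}\in\Gamma$, contrary to (Safe).

Next, suppose that $\nxt(\eta\res\fac)\wedge\bad(\delta,\delta\res\fac)$ is inconsistent for every admissible $\fac$. If $\delta=e$ is of type $\G$, this says that $\eta$ sustains $(e,\neg Z)$, contrary to the choice of $\Gamma$. Otherwise (Step) gives $\brak\delta\in\Gamma$, although $A\vdash\neg\brak\delta$. So the conjunction is consistent for some $\fac$. Replacing $\fac$ by $\fac\cap\hull(\delta)$ weakens the first conjunct and leaves the second unchanged. This proves Claim 1.

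\medskip
For each vote $v$ define
\begin{align*}
\gamma_v&=\bigcup_{\gamma\in P}\hat\gamma|_{v^{-1}(\gamma)},\\
R(v)&=\{B\text{ an atom}\mid\brak{\gamma_v,\,\Agt\gass\X B}\in\Gamma\},\\
\eta_v&=\gamma_v\cup\{C\gass\X\neg B\mid C\subseteq\Agt,\ B\text{ an atom not in }R(v|_C)\}.
\end{align*}
The sets $v^{-1}(\gamma)$ are pairwise disjoint. So (Triv), (Weak) and (Union) give $\pbrak{\gamma_v}\in\Gamma$. Note also that $\gamma_v|_C=\gamma_{v|_C}$.

\medskip\noindent\textbf{Claim 2.} \emph{The set $R(v)$ is non-empty, and $\pbrak{\eta_v,\,\Agt\gass\X B}\in\Gamma$ for each $B\in R(v)$.}

\smallskip
Let $\eta\supseteq\gamma_v$ with $\brak\eta\in\Gamma$, and let $B'\notin R(v|_C)$. Since $\eta|_C\supseteq\gamma_{v|_C}$, (Weak) gives $\brak{\eta|_C,\,\Agt\gass\X B'}\notin\Gamma$. By (Case), $\brak{\eta,\,C\gass\X\neg B'}\in\Gamma$. Adding the goals of $\eta_v$ one at a time in this way, we get $\brak{\eta,\eta_v}\in\Gamma$. Nexttime goals do not affect $\pend$. So the choice $\eta=\gamma_v\cup\{\Agt\gass\X B\}$ gives the second assertion.

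The choice $\eta=\gamma_v$ gives $\pbrak{\eta_v}\in\Gamma$, so $\nxt(\eta_v)$ is consistent by Claim 1. If $R(v)$ were empty, this formula would have the negations of all atoms as conjuncts. This proves Claim 2.

\medskip\noindent\textbf{The edges.}
A \textbf{seed} consists of a vote $v$, an admissible family $\fac$, and an atom $B$ consistent with $\nxt(\gamma_v\res\fac)$. It may also have one distinguished $\delta^*\in N$, which must satisfy $B\vdash\bad(\delta^*,\delta^*\res\fac)$. A seed determines a tuple $(x,f,g,H_B)$ by
\[f(\gamma)=\gamma\res(\fac\cap\down v^{-1}(\gamma)),\qquad
g(\delta)=\begin{cases}
\delta\res\fac&\text{if $\delta$ is distinguished,}\\
\delta&\text{otherwise, if $\delta$ is wide and }B\vdash\bad(\delta,\delta),\\
\text{undefined}&\text{in all other cases.}
\end{cases}\]

As $f(\gamma)\subseteq\gamma_v\res\fac$, the atom $B$ is consistent with $\nxt(f(\gamma))$, and hence proves it. For $\delta\in\dom g$ we have $B\vdash\bad(\delta,g(\delta))$, and hence $B\vdash\neg\nxt(g(\delta))$. Lemma~\ref{lem:local} now shows that $\fail\notin P'$ and that $B$ realizes the target.

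Condition (i) of Lemma~\ref{lem:thin} holds because $\emptyset\in\fac$ and $v$ has at most $|\Agt|$ values. Condition (ii) holds because $\delta^*\res\fac$ can be wide only if $\fac=\down\Agt$. So the tuple is an edge with a thin target.

Suppose that this edge stalls. If $e$ is of type $\G$, then $g(e)=e$, so $B$ proves $\bad(e,e)$, which is $Z$. If $e$ is of type $\mathsf U$, then $f(e)=e$. The admissible family $\fac\cap\down v^{-1}(e)$ then includes $\hull(e)$. By \eqref{eq:ext}, $e^Z\subseteq\gamma_v\res\fac$, and $B$ is consistent with $Z$. In both cases $B\in Z$, so $\rank_e(B)\le r$.

\medskip\noindent\textbf{The fan.}
For a vote $w$, let $O(w)$ consist of the edges that satisfy (F1) for $w$ and are determined by some seed whose atom lies in $R(w)$.

By Claim 2 there is some $B\in R(w)$. By Claims 1 and 2, $B$ is consistent with $\nxt(\gamma_w)$. So $(w,\down\Agt,B)$ is a seed, and its edge belongs to $O(w)$. Thus $O(w)\ne\emptyset$.

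It remains to check (F2). Let $\tau\in O(w)$ be determined by a seed with atom $B\in R(w)$, and let $\delta\in N\setminus\dom g_\tau$. Put $\eta=\eta_w\cup\{\Agt\gass\X B\}$. Claims 1 and 2 give an admissible $\fac\subseteq\hull(\delta)$ and an atom $B'$ consistent with
\[\nxt(\eta\res\fac)\wedge\bad(\delta,\delta\res\fac).\]
Suppose that $\Agt\in\fac$. Then $\delta$ is wide and $\delta\res\fac=\delta$. Also $B'=B$, since $B$ is a conjunct of $\nxt(\eta)$. So $B\vdash\bad(\delta,\delta)$, and $g_\tau(\delta)$ is defined, a contradiction. Hence $\Agt\notin\fac$.

Let $\tau'$ be the edge of the seed $(w,\fac,B')$ with distinguished element $\delta$. Then $\hull(g_{\tau'}(\delta))\subseteq\fac$, so $g_{\tau'}(\delta)$ is not wide. Let $C\in\fac$. We have $B'\in R(w|_C)$, for otherwise $\neg B'$ would be a conjunct of $\nxt(\eta\res\fac)$. For each $\gamma\in P$ we also have
\[\down(C\cap w^{-1}(\gamma))\subseteq\fac\cap\down w^{-1}(\gamma),\]
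so $\tau'$ satisfies (F1) for $w|_C$. Therefore $\tau'\in O(w|_C)$, as (F2) requires.
\end{proof}

\subsubsection{Final step: survival}

\begin{proposition}\label{prop:equiv}
The following are equivalent:
\begin{enumerate}
\item[(1)] $\varphi_0$ is consistent;
\item[(2)] $\varphi_0$ belongs to the type of a surviving node;
\item[(3)] $\varphi_0$ is satisfiable.
\end{enumerate}
When they hold, $\varphi_0$ is satisfied in the model $\mathcal M$ of Section~\ref{sec:model}.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:truth} shows that (2) implies (3), with the model $\mathcal M$. Soundness shows that (3) implies (1).

Assume (1). Let $Y$ be the set of thin nodes realized by some atom, and put $Y^*=\mu Y'.\Pre(Y,Y')$. We show that $Y\subseteq Y^*$, using the fans of Proposition~\ref{prop:onestep}. A node of $Y$ whose focus is not active has no stalling edges, so it lies in $\Pre(Y,\emptyset)\subseteq Y^*$. For a node with active focus $e$, realized by $A$, we use induction on $\rank_e(A)$. Its stalling edges lead to thin nodes that have the same focus and are realized by atoms of smaller rank. These nodes lie in $Y^*$. So the given node lies in $\Pre(Y,Y^*)=Y^*$.

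Thus $Y$ is a post-fixpoint of the map whose greatest fixpoint is $W$, and $Y\subseteq W$.

Choose an atom $A$ with $A\vdash\varphi_0$, put $H=H_A$, and take any long-term $e\in\Asg$. By Lemma~\ref{lem:local}, $(H,P_H,N_H,e)$ is a node realized by $A$. It is thin: the chain has a single member, the set of goals $C\gass\alpha\U\beta$ in $\varphi_0$ with $\beta\in H$. So this node survives, which proves (2).
\end{proof}

Since $\varphi_0$ and the choice of semantics were arbitrary, we obtain the completeness theorem.

\begin{theorem}[Completeness]\label{thm:complete}
Let $\Agt$ be finite and non-empty. A \cgap{} formula is derivable in $\Axplay$ if and only if it is valid in the play-based semantics. It is derivable in $\Axpath$ if and only if it is valid in the path-based semantics.
\end{theorem}

\section{Finite model property and complexity}\label{sec:fmp}

\begin{theorem}[Exponential model property]\label{thm:fmp}
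In each of the two semantics, every satisfiable \cgap{} formula has a model with $2^{O(m^3)}$ states and actions, where $m$ is the length of the formula plus $|\Agt|$.
\end{theorem}
\begin{proof}
There are at most $2^m$ types and at most $2^m$ foci. Each of $P$, $N$, $f$ and $g$ can be chosen in at most $(2^m+1)^K$ ways. So there are $2^{O(m^3)}$ nodes and edges. The states of $\mathcal M$ are nodes and edges, and $\mathcal M$ has at most $(2^m+1)L$ actions. Now apply Proposition~\ref{prop:equiv}.
\end{proof}

\begin{theorem}[Complexity of satisfiability]\label{thm:exp}
In each of the two semantics, satisfiability for \cgap{} is decidable in time $2^{O(m^3)}$, with $\Agt$ given as part of the input. Satisfiability for \cga{} is ExpTime-hard for every fixed non-empty $\Agt$. Hence both logics have ExpTime-complete satisfiability problems, whether or not $\Agt$ is fixed.
\end{theorem}
\begin{proof}
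By Proposition~\ref{prop:equiv} it suffices to compute $W$. All nodes and edges can be listed in time $2^{O(m^3)}$. Each node has at most $(K+1)^{|\Agt|}=2^{O(m\log m)}$ votes.

We decide whether $x\in\Pre(Y,Y')$ as follows. For each vote $v$, start with the set $O(v)$ of all edges from $x$ that satisfy (F1) for $v$ and whose target lies in $Y'$ if they stall, and in $Y$ otherwise. As long as some $\tau\in O(v)$ violates (F2), remove it from $O(v)$. Condition (F2) is monotone in $O$, so every fan of the required kind remains pointwise included in $O$. Hence such a fan exists exactly when all the final sets $O(v)$ are non-empty.

A test of (F2) ranges over members of $N$, edges and coalitions. So the whole procedure takes time $2^{O(m^3)}$. Computing $W$ by iteration needs a number of evaluations of $\Pre$ that is quadratic in the number of nodes. This gives the upper bound.

For the lower bound we use that $\mathsf{CTL}$ satisfiability over serial Kripke structures is ExpTime-hard \cite{FL,EH}. In both semantics, $\brak{\Agt\gass\theta}$ and $\brak{\emptyset\gass\theta}$ express $\mathsf E\theta$ and $\mathsf A\theta$ on the transition graph of a model. Every serial Kripke structure is such a graph: let one agent choose the successor.
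\end{proof}

The fixpoint characterization also determines the complexity of model checking.

\begin{theorem}\label{thm:mc}
In each of the two semantics, model checking \cgap{} is PSpace-complete, where the input is a formula and a finite model given by its full transition table. Hardness holds for \cgap{} with two agents, and for \cga{} when the agents are part of the input.
\end{theorem}
\begin{proof}
We compute and store the extensions of the subformulae bottom up. For long-term $\gamma$ we compute $\tset{\brak\gamma}$ by iterating $T_\gamma$. The formula $\brak\gamma\wedge\neg\pend(\gamma)$ is equivalent to the disjunction of the formulae $\beta\wedge\brak{\gamma\setminus\{C\gass\alpha\U\beta\}}$ over the until goals of $\gamma$. So $T_\gamma$ refers only to the stored extensions and to those of proper sub-assignments. We recompute the latter recursively when needed. The recursion has depth at most $|\gamma|+1$, and each level uses polynomial space. For arbitrary $\gamma$ and a state $s$, we delete the until goals finished at $s$, test $\pend$ for the remainder, and apply Proposition~\ref{prop:unfold}.

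For hardness, it is PSpace-complete to decide whether a player in a finite turn-based two-player game can force a visit to each of $k$ given sets of vertices \cite[Theorem 1]{FH}. Call the player $a$, and label the sets by $p_1,\dots,p_k$. Let the owner of a vertex choose the successor, while the other player has a single action. The two semantics then coincide, and the question is expressed by $\brak{\{a\}\gass\top\U p_1,\dots,\{a\}\gass\top\U p_k}$. To stay within \cga{}, add agents $d_1,\dots,d_k$ with one action each, and give the $i$-th goal to $\{a,d_i\}$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

The two semantics of goal assignments differ in which families of coalitions can appear loyal after one step. With these families as a parameter, one construction gives completeness, small models and an optimal satisfiability procedure for both.

Some questions remain. We do not know whether the fresh propositions in the induction rule of $\Axpath$ can be avoided. Our derivations of \cga{} validities may use several goals for one coalition, and a path-based system that stays inside \cga{} would be of interest. Finally, we have not treated the extension of the language with arbitrary fixpoint operators.

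\appendix
\section{Appendix: proof of Proposition~\ref{prop:merge}}

We use the notation of \cite{EG}, where $\gamma(C)$ is the goal of $C$, and is $\X\top$ by default. The printed system has the schemes (Triv), (Safe), (GrandCoalition), (Case), (Con), \textsf{Fix} and
\[\text{(Merge)}\qquad\bigwedge_i\brak{C_i\gass\theta_i}\to\brak{C_1\gass\theta_1,\dots,C_k\gass\theta_k}\qquad(C_i\text{ pairwise disjoint}).\]
Its rules are Modus Ponens, G-Mon, \textsf{R-Ind} and \textsf{R-CoInd}.

\begin{proof}
We give a non-standard interpretation. For each $u\subseteq\{p,q,r\}$, take a sink $u$ that has one action profile and satisfies exactly the propositions in $u$. Formulae have their usual meaning at sinks, so all theorems are true there. In particular, $u\sat\brak\gamma$ if and only if $u^\omega$ satisfies every goal of $\gamma$.

Add a point $\rho$ at which all atomic propositions are false. A \emph{pattern} is a pair $(h,t)$, where $t$ is a sink and $h$ is a monotone map from coalitions other than $\Agt$ to subsets of $t$, such that:
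\begin{itemize}
\item $p\in h(C)$ implies $a\in C$, \ $q\in h(C)$ implies $a,b\in C$, \ and $r\in h(C)$ implies $c\in C$;
\item the conditions $p\in h(\{a\})$, $q\in h(\{a,b\})$ and $r\in h(\{c\})$ do not all hold.
\end{itemize}
A pattern determines the sets of sinks $Q(\Agt)=\{t\}$ and $Q(C)=\{u\mid h(C)\subseteq u\}$ for $C\ne\Agt$. These sets are non-empty and decrease as $C$ grows. Declare $\brak\gamma$ true at $\rho$ if, for some pattern, $\rho u^\omega$ satisfies $\gamma(C)$ for all $C$ and all $u\in Q(C)$.

Both conjuncts in the antecedent of the formula in the proposition are true at $\rho$, and its consequent is false. We show, by induction on derivations, that every theorem is true at $\rho$.

The schemes (Triv), (Safe), (GrandCoalition) and (Con) hold because the sets $Q(C)$ are non-empty and decreasing, and $Q(\Agt)$ is a singleton. In (Case), the first disjunct holds with the given pattern unless some $u\in Q(C)$ falsifies $\psi$. The second disjunct then holds with the same pattern if $C=\Agt$, and with the pattern $(D\mapsto h(D\cap C),\,u)$ otherwise.

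For (Merge), let $(h_i,t_i)$ be a pattern for $C_i\gass\theta_i$. If some $C_i$ is $\Agt$, then the other coalitions are empty. That pattern suffices, since $Q(\emptyset)$ is the same for all patterns. Otherwise put $h(D)=\bigcup\{h_i(C_i)\mid C_i\subseteq D\}$ and $t=\{p,q,r\}$. Now $p\in h(\{a\})$ requires some $C_i=\{a\}$, and $q\in h(\{a,b\})$ requires some $C_j=\{a,b\}$. By disjointness these cannot both occur. So $(h,t)$ is a pattern, and it verifies all the goals.

The scheme \textsf{Fix} unfolds $\brak\gamma$ into conditions on the current state and the nexttime-extension $\Delta\gamma$. Recall the meaning of $\brak{\cdot}$ at sinks, and that $Q$ is decreasing. It follows that a pattern verifies $\Delta\gamma$ exactly when the following holds for each $C$ in the support of $\gamma$ and each $u\in Q(C)$: $u\sat\psi$ if $\gamma(C)=\X\psi$, and $u^\omega$ satisfies $\gamma(C)$ otherwise. So \textsf{Fix} follows at $\rho$ from the usual expansion laws for until and always.

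Modus Ponens preserves truth at $\rho$. The conclusion of G-Mon is true at $\rho$ because its premise is true at all sinks. For \textsf{R-Ind}, the conclusion $\brak\gamma\to\varphi$ is true at all sinks. The formula $\mathsf{ind}(\gamma,\varphi)$ depends at $\rho$ only on the sinks that satisfy $\varphi$, and does so monotonically. Hence at $\rho$ we have
\[\brak\gamma\ \Rightarrow\ \mathsf{ind}(\gamma,\brak\gamma)\ \Rightarrow\ \mathsf{ind}(\gamma,\varphi)\ \Rightarrow\ \varphi,\]
by \textsf{Fix}, monotonicity and the premise. For \textsf{R-CoInd} the same chain is reversed.
\end{proof}

\end{document}
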